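# Exact Quantile Guarantees for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile and conformal bandit policies are analyzed under i.i.d. rewards, although adaptive conformal calibration was designed for arbitrary sequences. We determine what remains of the upper-tail objective when every assumption on the rewards is removed. The learner wants a fraction $\beta$ of its rewards to reach the upper $p$-quantile of the best arm in hindsight. With i.i.d. rewards, any $\beta<p$ is possible. With arbitrary rewards, the optimal level that can be guaranteed for every number of arms is exactly the root of
$$\beta\bigl(1+\log(1/\beta)\bigr)=p .$$
With $K$ arms, the optimal ratio $p/\beta$ is $\log\min\{K,1/p\}$, up to a doubly logarithmic additive term. Against slowly switching sequences of arms, we find the exact level for every $K$. We also characterize the convex guarantees that one policy can give at all quantiles simultaneously. Our policies need only bandit feedback and comparisons between rewards, while the impossibility results hold under full information. Finally, no positive adversarial level is compatible with sublinear upper-tail regret on all Gaussian instances.

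## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ arms and sees only the chosen reward. For the mean criterion, statistical assumptions are unnecessary to first order: on any bounded reward sequence, the learner's average can approach that of the best arm (Auer et al., 2002). Quantile criteria have a well-developed stochastic theory, covering regret, best-arm identification, and functionals of the empirical reward distribution (Szörényi et al., 2015; Cassel et al., 2018; Howard and Ramdas, 2022). We are not aware of an adversarial counterpart. The "quantile regret" of the experts literature is a different notion, which ranks experts by cumulative loss (Negrea et al., 2021).

Conformal bandits give a specific reason to want such a counterpart. Adaptive conformal inference controls long-run coverage on arbitrary sequences (Gibbs and Candès, 2021), and Cuonzo and Deliu (2025) bring it to bandits with changing environments in mind. Du and Xu (2026) take the upper conformal endpoint as the value of an arm. Their policy ACP-UCB1 has a logarithmic regret bound under i.i.d. rewards and local density conditions. This raises the question we answer here: how much of the upper-tail objective can be achieved on the arbitrary sequences for which the calibration step was designed?

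The difficulty is that the reward threshold to be reached is known only in hindsight. An arm with frequent moderate rewards serves low thresholds, while an arm with rare large rewards serves high ones. Later rounds decide which threshold mattered. Nor can the threshold be learned by a standard experts algorithm, since thresholds on the real line have infinite Littlestone dimension (Littlestone, 1988).

Earlier work shows that nonadditive objectives can rule out vanishing regret. Examples include Sharpe-ratio and mean–variance criteria (Even-Dar et al., 2006) and functions of vector outcomes (Azar et al., 2014; Mannor et al., 2014). Logarithmic losses arise in committing to a winner (Awerbuch et al., 1996) and in bandits with knapsacks (Immorlica et al., 2022). In conformal prediction, Srinivas (2025) finds the adversarial trade-off between coverage and interval length for a single sequence. Gollapudi et al. (2026) combine adversarial coverage with stochastic efficiency under bandit feedback. These works do not determine the quantile of the rewards that a learner can collect.

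We measure the loss in the quantile *level*, which does not depend on the reward scale, and compute it. For example, with any number of arms, the learner can ensure that 18.6% of its rewards reach the median of the best arm. With sufficiently many arms, no policy can ensure 18.7%.

Our main policy follows the approachability scheme of Blackwell (1956), in the experts form of Abernethy et al. (2011), and uses implicit-exploration estimates (Neu, 2015). It has three new ingredients: a sharp allocation inequality for ordered thresholds, a surrogate loss that preserves this inequality under bandit feedback, and a two-time-scale construction that covers all real thresholds. The matching instance hides independent equal-revenue variables in the digits of the threshold. The equal-revenue law and the function $\beta(1+\log(1/\beta))$ are familiar from robust pricing (Roesler and Szentes, 2017; Carrasco et al., 2018).

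Our contributions are the following. First, we find the exact adversarial level against the best of many arms, and its first-order behavior jointly in $K$ and $p$. Second, we find the exact level against switching comparators for every $K$. Third, we characterize the attainable convex guarantees across all quantiles and give finite-time bounds. Finally, we show that stochastic consistency and adversarial robustness are incompatible for this objective.

## 2 Problem Formulation

This section defines the reward model, the single-quantile criterion, and its simultaneous version. All logarithms are natural.

### 2.1 Adversarial Bandit Model

The arm set is $\mathcal A=\{1,\dots,K\}$, with $K\ge2$, and the horizon $n$ is known. An arbitrary table $y=(y_{t,j})\in\mathbb R^{n\times K}$ is fixed before play. In round $t$, the learner draws $I_t\in\mathcal A$ and observes $Y_t=y_{t,I_t}$.

A comparator is a sequence $\sigma\in\mathcal A^n$. Let $\Pi_H$ contain the sequences with at most $H$ constant segments, where $H$ may depend on $n$. Thus $\Pi_1$ is the set of fixed arms, and $|\Pi_H|\le(nK)^H$. Define the empirical tails
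$$S(\theta)=\frac1n\sum_{t=1}^n\mathbf 1\{Y_t\ge\theta\},\qquad S_\sigma(\theta)=\frac1n\sum_{t=1}^n\mathbf 1\{y_{t,\sigma_t}\ge\theta\}.$$

### 2.2 Upper-Tail Level

For $p\in(0,1)$, let $Q(p)$ be the learner's $\lceil pn\rceil$-th largest reward, and define $Q_\sigma(p)$ likewise. Then $Q(p)\ge\theta$ if and only if $S(\theta)\ge p$. At $p=\alpha/2$, $Q_j(p)$ is the empirical version of the arm value $F_j^{-1}(1-\alpha/2)$ of Du and Xu (2026).

A sequence of policies, one for each horizon, *attains* the level $\beta\in(0,1)$ if
$$\inf_y\ \mathbb P\Bigl(Q(\beta)\ge\max_{\sigma\in\Pi_H}Q_\sigma(p)\Bigr)\longrightarrow1\qquad(n\to\infty).$$
We write $V_{K,H}(p)$ for the supremum of the attainable levels.

### 2.3 Tail Profiles

A *profile* is a continuous, convex, nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. It is attainable if some sequence of policies satisfies, for every $\varepsilon>0$,
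$$\inf_y\ \mathbb P\bigl(S(\theta)\ge\varphi(S_\sigma(\theta))-\varepsilon\ \text{ for all }\theta\in\mathbb R,\ \sigma\in\Pi_H\bigr)\longrightarrow1 .$$
The *cost* of a profile is
$$C_K(\varphi)=\sup_{0=u_0<u_1\le\dots\le u_K\le1}\ \sum_{i=1}^K\frac{\varphi(u_i)-\varphi(u_{i-1})}{u_i}.$$
It satisfies $\varphi(1)\le C_K(\varphi)\le\int_0^1\varphi'(u)\,du/u$. The integral is of the kind that governs calibrators in game-theoretic probability (Dawid et al., 2011).

Given a slope bound $B\ge1$, call $(s,d)$ an *admissible line* if
$$0\le d\le s\le B\qquad\text{and}\qquad su-d\le\varphi(u)\ \text{ for all }u\in[0,1].$$
Convex combinations of admissible lines are admissible.

## 3 Methodology

We use two policies. Section 3.1 describes a simple one that loses a factor of about $\log K$ against fixed arms. Sections 3.2 and 3.3 build Tail-Exp4, which attains the exact levels.

### 3.1 Pooled Upper Endpoint

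Fix $\varepsilon\in(0,1/2]$, and set
$$G=K(1+\log K),\qquad m=\lceil pn\rceil,\qquad \eta=\frac{\log G}{(1-\varepsilon)m}.$$
Let $q_{t,j}$ be the probability of pulling arm $j$ in round $t$. Define
$$W_{t,j}(\theta)=\prod_{r<t:\ I_r=j,\ Y_r\ge\theta}\Bigl(1+\frac{\eta}{q_{r,j}}\Bigr),\qquad \Phi_t(\theta)=\sum_jW_{t,j}(\theta).$$
The *pooled endpoint* is $U_t=\sup\{\theta:\Phi_t(\theta)>G\}$. It is either a past reward or $-\infty$. The policy samples with
$$q_{t,j}\ \propto\ \lim_{\theta\downarrow U_t}W_{t,j}(\theta).$$
Each arm is therefore credited only for rewards above the current endpoint.

### 3.2 Allocation Across Ordered Thresholds

Fix a profile with $C_K(\varphi)\le1$. The following routine runs for at most $D$ rounds and serves $M$ *claims*. Claim $e$ consists of a nonempty set of thresholds $J_e\subseteq\mathbb R$, an admissible line $(s_e,d_e)$, and known vectors $a_{t,e}\in[0,\infty)^K$ with coordinate sum $s_e$. The sets are ordered: if $e<e'$, every point of $J_e$ is at most every point of $J_{e'}$.

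Write $x_t(\theta)=(\mathbf 1\{y_{t,j}\ge\theta\})_{j\in\mathcal A}$. Claim $e$ asks the learner to reach each $\theta\in J_e$ at least $\sum_t(\langle a_{t,e},x_t(\theta)\rangle-d_e)$ times.

Given $L>0$ with $L\ge\log M$, set $\gamma=\sqrt{L/(DK)}$. We assume $K\gamma\le1/2$, since otherwise our finite-time bounds are vacuous. The routine keeps a probability vector $\lambda$ on the claims, initially uniform. Each round has three steps, in which we omit the index $t$.

**Allocation.** For $0\le k\le M$, let
$$\Lambda_k=\sum_{e\le k}\lambda_e,\qquad A_j(k)=\sum_{e\le k}\lambda_ea_e(j),\qquad \Delta_j(k;v)=\max_{0\le l\le k}\{A_j(l)-v\Lambda_l\}.$$
Choose a probability vector $w$ on $\mathcal A$ that minimizes $\sum_j\Delta_j(M;w_j)$. This is a linear program. Draw $I$ with probabilities $q_j=(1-K\gamma)w_j+\gamma$, and observe $Y$.

**Surrogate loss.** The part of claim $e$ that is served on arm $j$ is
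$$f_e(j)=a_e(j)-\frac{\Delta_j(e;w_j)-\Delta_j(e-1;w_j)}{\lambda_e}. \tag{1}$$
Only this part will be estimated from data. Define
$$\ell_{e,j}(y)=\min_{\theta\in J_e}\bigl[f_e(j)\mathbf 1\{y<\theta\}+w_j\mathbf 1\{y\ge\theta\}\bigr]. \tag{2}$$

**Update.** Set
$$\widehat X_e=1-s_e+d_e+\frac{\ell_{e,I}(Y)}{q_I+\gamma}.$$
Multiply $\lambda_e$ by $\exp(-\gamma\widehat X_e/B)$ and normalize.

### 3.3 Arm Selection Rule

Tail-Exp4 takes a finite comparator class $\Pi$, a finite set $\mathcal L$ of admissible lines, and $\delta\in(0,1)$.

**Rewards in a known finite set $\Theta$.** Create one claim for each $(\theta,\sigma,(s,d))\in\Theta\times\Pi\times\mathcal L$, with $J=\{\theta\}$ and $a_t(j)=s\mathbf 1\{\sigma_t=j\}$. Sort the claims by $\theta$. Run the routine once, with $D=n$ and $L=\log(4|\Theta||\Pi||\mathcal L|/\delta)$.

**Arbitrary real rewards.** Set
$$D=\lceil\sqrt{nK}\rceil,\qquad L=\log\frac{8n^2K|\Pi||\mathcal L|}{\delta},\qquad \eta'=\frac1{4B}\sqrt{\frac L{nD}},$$
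and divide time into epochs of length $D$, the last possibly shorter. For $i=(\sigma,(s,d))\in\Pi\times\mathcal L$, let
$$\widehat z_t(i;\theta)=1-s+d+\frac{s\,\mathbf 1\{I_t=\sigma_t,\ Y_t<\theta\}}{q_{t,I_t}}.$$
At the start of an epoch, define for every real $\theta$ the distribution
$$\pi_\theta(i)\ \propto\ \exp\Bigl(-\eta'\sum_{t\text{ in earlier epochs}}\widehat z_t(i;\theta)\Bigr).$$
The distinct past rewards $v_1<\dots<v_r$ split $\mathbb R$ into at most $n$ cells, namely $(-\infty,v_1],(v_1,v_2],\dots,(v_r,\infty)$. On each cell $J$, the distribution $\pi_\theta$ is a constant $\pi_J$. Create one claim per cell, with
$$a_{t,J}(j)=\mathbb E_{\pi_J}\bigl[s\mathbf 1\{\sigma_t=j\}\bigr],\qquad (s_J,d_J)=\mathbb E_{\pi_J}[(s,d)].$$
Run a fresh copy of the routine on these claims during the epoch.

This version uses rewards only through comparisons. Its size and number of linear programs are polynomial in $n$, $K$, $|\Pi|$ and $|\mathcal L|$.

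## 4 Theoretical Analysis

We state the optimal levels first, then the simultaneous and finite-time guarantees behind them. All proofs are in Appendix A.

### 4.1 Main Quantile Guarantee

Define $\beta_K(p),\beta_\infty(p)\in(0,1)$ by
$$K\beta_K-(K-1)\beta_K^{K/(K-1)}=p,\qquad \beta_\infty\bigl(1+\log(1/\beta_\infty)\bigr)=p. \tag{3}$$
Both left sides increase continuously from $0$ to $1$ as functions of the level. The first equals $\beta[1+(K-1)(1-\beta^{1/(K-1)})]$, which increases to the second as $K\to\infty$. Hence $\beta_K(p)\downarrow\beta_\infty(p)$.

**Theorem 1.** *Let $p\in(0,1)$ and $K\ge2$.*

*(a) Against the best fixed arm,*
$$V_{K,1}(p)\ge\beta_K(p)>\beta_\infty(p),\qquad \lim_{K\to\infty}V_{K,1}(p)=\beta_\infty(p).$$

*(b) With $\Gamma=\log\min\{K,1/p\}$,*
$$\Bigl|\frac{p}{V_{K,1}(p)}-\Gamma\Bigr|\le\log(1+\Gamma)+2 .$$

*(c) If $H\to\infty$ and $H=o(\sqrt n/\log n)$, then*
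$$V_{K,H}(p)=\beta_K(p).$$

*All three statements remain true if the learner sees every arm's reward after each round.*

For two arms, part (c) gives the level $1-\sqrt{1-p}$. Lower quantiles are covered by taking $p$ near one, where $1-\beta_\infty(p)\sim\sqrt{2(1-p)}$. Thus a shortfall frequency of $\varepsilon$ for the best arm becomes about $\sqrt{2\varepsilon}$ for the learner.

### 4.2 Simultaneous and Finite-Time Guarantees

**Theorem 2.** *Let $K\ge2$ and $1\le H=o(\sqrt n/\log n)$. A profile $\varphi$ is attainable if and only if $C_K(\varphi)\le1$.*

For example, $\varphi(u)=\int_0^u(1+\log(1/v))^{-2}dv$ has cost at most one for every $K$. One policy therefore attains, at all $p$ together, a level asymptotic to $p/\log^2(1/p)$ as $p\to0$.

**Theorem 3.** *Suppose $C_K(\varphi)\le1$. With probability at least $1-\delta$, Tail-Exp4 satisfies*
$$S(\theta)\ge sS_\sigma(\theta)-d-\varepsilon_n\qquad\text{for all }\theta\in\mathbb R,\ \sigma\in\Pi,\ (s,d)\in\mathcal L,$$
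*where $L$ is as in Section 3.3 and $\varepsilon_n$ is as follows.*

*(a) For rewards in a known finite set, $\varepsilon_n=22B\sqrt{KL/n}$. Here the rewards may depend on the learner's past actions.*

*(b) For any fixed table of real rewards, $\varepsilon_n=60B\sqrt L\,(K/n)^{1/4}$.*

**Proposition 1.** *If $\lceil pn\rceil\ge8G\log(G/\delta)/\varepsilon^2$, then with probability at least $1-\delta$ the pooled-endpoint policy satisfies*
$$S\Bigl(\max_jQ_j(p)\Bigr)\ge\frac{(1-\varepsilon)\,p}{\log K+\log(1+\log K)+2}.$$

**Remark 1.** Adaptive rewards and unlimited precision cannot both be allowed. The reason is a bisection attack in the style of Ben-Eliezer and Yogev (2020). Take $K=2$ and keep an interval $(l,r)$. In each round, assign its trisection points $a<b$ to the arms in random order. Continue with $(a,b)$ if the learner receives $a$, and with $(b,r)$ otherwise. Any $\theta$ in the last interval has $S(\theta)=0$, while $S_1(\theta)+S_2(\theta)\to1/2$ in probability. Against this adversary, no positive level is attainable for $p<1/4$.

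### 4.3 Comparison With Stochastic Upper-Tail Policies

For i.i.d. rewards, let $u_j^\star=F_j^{-1}(1-p)$. The pseudo-regret of Du and Xu (2026) is $R_n^{\rm ACP}=n\max_ju_j^\star-\mathbb E\sum_tu^\star_{I_t}$.

**Proposition 2.** *For all $p,\beta\in(0,1)$, there is a two-armed Gaussian instance on which every sequence of policies that attains $\beta$ against fixed arms has $\liminf_nR_n^{\rm ACP}/n>0$.*

A policy with sublinear upper-tail regret on all Gaussian instances therefore attains no positive adversarial level. No modification of the calibration step or the exploration bonus can deliver both properties.

## 5 Numerical Illustration

The table evaluates the roots in (3). No simulation is involved.

| Benchmark quantile | $p$ | $\beta_2(p)$ | $\beta_3(p)$ | $\beta_\infty(p)$ |
|---|---|---|---|---|
| Upper endpoint, 95% interval | 0.025 | 0.0126 | 0.0089 | 0.0038 |
| Upper endpoint, 90% interval | 0.05 | 0.0253 | 0.0183 | 0.0087 |
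| Median | 0.5 | 0.2929 | 0.2500 | 0.1867 |
| Lower endpoint, 90% interval | 0.95 | 0.7764 | 0.7476 | 0.7009 |

The second row is the default setting $\alpha=0.1$ of Du and Xu (2026). The best arm reaches its endpoint in 5% of rounds. With many arms, an optimal learner can guarantee about 0.87%.

## 6 Conclusion

Removing the i.i.d. assumption costs nothing to first order for the mean, but it has an explicit cost for quantiles. We determined this cost exactly against the best of many arms, and for every $K$ against switching comparators. Bandit feedback and purely ordinal observations do not change these values. Three questions remain open: the exact value of $V_{K,1}(p)$ at finite $K$, the optimal convergence rate for unrestricted real rewards, and the attainability of general nonconvex profiles.

## A Technical Appendices

### A.1 Proofs for the Finite-Time Guarantees

Write $\mathbb E_t$ for expectation over $I_t$, given the past and the rewards of round $t$. We use three standard facts.

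**(F1)** If $\zeta_t$ is adapted, $\kappa>0$ and $\kappa\zeta_t\le1$, then with probability at least $1-e^{-L}$,
$$\sum_t\zeta_t\le\sum_t\bigl(\mathbb E_t\zeta_t+\kappa\,\mathbb E_t\zeta_t^2\bigr)+L/\kappa .$$
This follows from $e^x\le1+x+x^2$ for $x\le1$, and Markov's inequality for the resulting supermartingale.

**(F2)** (Azuma–Hoeffding.) If martingale differences have conditional ranges of lengths $c_t$, their sum exceeds $\sqrt{(L/2)\sum_tc_t^2}$ with probability at most $e^{-L}$.

**(F3)** Exponential weights on $M$ experts, with uniform prior, rate $\eta$ and nonnegative losses $g_t$, satisfies for every expert $e$
$$\sum_t\bigl(\langle\lambda_t,g_t\rangle-g_{t,e}\bigr)\le\frac{\log M}\eta+\frac\eta2\sum_t\sum_{e'}\lambda_{t,e'}g_{t,e'}^2 .$$

#### A.1.1 Auxiliary Lemmas

**Lemma 1** (Allocation inequality). *If $C_K(\varphi)\le1$, the vector $w$ of Section 3.2 satisfies*
$$\sum_j\Delta_j(M;w_j)\le\sum_e\lambda_ed_e .$$

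*Proof.* Consider a finite zero-sum game. The minimizer picks $i\in\mathcal A$, the maximizer picks $(k_1,\dots,k_K)\in\{0,\dots,M\}^K$, and the payoff is $\sum_jA_j(k_j)-\Lambda_{k_i}$. The best response to a mixed strategy $w$ earns $\sum_j\Delta_j(M;w_j)$. By the minimax theorem, there is a random vector $(k_j)$ such that the value of the game equals
$$\sum_j\mathbb EA_j(k_j)-r,\qquad r=\max_j\mathbb E\Lambda_{k_j}.$$
Let $P_j(e)=\mathbb P(k_j\ge e)$ and $P(e)=\max_jP_j(e)$. Then $\sum_e\lambda_eP_j(e)\le r$ for every $j$. Admissibility gives
$$\sum_j\mathbb EA_j(k_j)=\sum_e\lambda_e\sum_ja_e(j)P_j(e)\le\sum_e\lambda_es_eP(e)\le\sum_e\lambda_e\bigl[d_e+\varphi(P(e))\bigr].$$
It remains to show that $\sum_e\lambda_e\varphi(P(e))\le r$. This is clear if $r=0$, so let $r>0$.

For $u\in(0,1]$, set $\Psi_j(u)=\lambda\{e:P_j(e)\ge u\}$. Each $P_j$ is nonincreasing in $e$, so these sets are prefixes of $\{1,\dots,M\}$. Hence $\lambda\{e:P(e)\ge u\}=\max_j\Psi_j(u)$.

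Let $R_1,\dots,R_K$ be independent, where $R_j$ takes the value $P_j(e)$ with probability $\lambda_eP_j(e)/r$ for each $e$, and is $0$ with the remaining probability. Put $g_v(u)=\mathbf 1\{u\le v\}/v$ for $v>0$, and $g_0=0$. Then $\Psi_j(u)=r\,\mathbb Eg_{R_j}(u)$. Therefore
$$\sum_e\lambda_e\varphi(P(e))=\int_0^1\max_j\Psi_j\,d\varphi\le r\,\mathbb E\int_0^1\max_jg_{R_j}\,d\varphi .$$
Sort the positive values among the $R_j$ as $u_1\le u_2\le\cdots$, and set $u_0=0$. The function $\max_jg_{R_j}$ equals $1/u_i$ on $(u_{i-1},u_i]$ and vanishes beyond the last value. The last integral is thus at most $C_K(\varphi)\le1$. ∎

**Lemma 2** (All claims are met). *With probability at least $1-(M+2)e^{-L}$, the routine of Section 3.2 satisfies, for all $e$ and all $\theta\in J_e$,*
$$\sum_t\bigl[\langle a_{t,e},x_t(\theta)\rangle-d_e-\langle q_t,x_t(\theta)\rangle\bigr]\le21B\sqrt{DKL}.$$
*The rewards may depend on past actions.*

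*Proof.* We first reduce the left side to a regret, and then bound that regret.

*Reduction.* Fix a round. The increment $\Delta_j(e;w_j)-\Delta_j(e-1;w_j)$ lies in $[0,\lambda_ea_e(j)]$, so $0\le f_e(j)\le a_e(j)$. Summing (1) gives, for every $j$ and $k$,
$$\sum_{e\le k}\lambda_e\bigl(f_e(j)-w_j\bigr)=A_j(k)-w_j\Lambda_k-\Delta_j(k;w_j)\le0. \tag{4}$$
By Lemma 1,
$$\sum_e\lambda_e\sum_jf_e(j)=\sum_e\lambda_es_e-\sum_j\Delta_j(M;w_j)\ge\sum_e\lambda_e(s_e-d_e). \tag{5}$$

Abbreviate $\ell_{e,j}=\ell_{e,j}(y_{t,j})\in[0,B]$ and $\bar\ell_j=\sum_e\lambda_e\ell_{e,j}$. For fixed $j$, let $\theta_e$ attain the minimum in (2). Then
$$\ell_{e,j}=f_e(j)-(f_e(j)-w_j)\mathbf 1\{y_{t,j}\ge\theta_e\}.$$
Since the sets $J_e$ are ordered, $\{e:\theta_e\le y_{t,j}\}$ is a prefix. So (4) gives the first inequality below. The second follows from $\ell_{e,j}\le f_e(j)+w_j$ and (4) with $k=M$:
$$\sum_e\lambda_ef_e(j)\le\bar\ell_j\le2w_j\le4q_j. \tag{6}$$

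Define $X_e=1-s_e+d_e+\sum_j\ell_{e,j}$. By (5) and (6), $\langle\lambda,X\rangle\ge1$. For $\theta\in J_e$, (2) and $f_e\le a_e$ give
$$X_e\le1+d_e-\langle a_e,x_t(\theta)\rangle+\langle w,x_t(\theta)\rangle .$$
Since $\langle w-q,x_t(\theta)\rangle\le K\gamma$, we obtain
$$\langle a_e,x_t(\theta)\rangle-d_e-\langle q,x_t(\theta)\rangle\le\langle\lambda,X\rangle-X_e+K\gamma. \tag{7}$$
The right side does not depend on $\theta$.

*Regret.* Let $\rho=\sqrt{DKL}=DK\gamma=L/\gamma$. Note that $\gamma\le1/4$, and that $1-s_e+d_e\in[0,1]$ because $0\le s_e-d_e\le\varphi(1)\le1$.

By (6), $\langle\lambda,\widehat X\rangle\le5$. Also $0\le\widehat X_e\le2B/q_I$. Applying (F1) to $1/q_{t,I_t}$ with $\kappa=\gamma$ gives $\sum_t1/q_{t,I_t}\le2DK+\rho$. On that event, (F3) with rate $\gamma/B$ yields, for all $e$,
$$\sum_t\bigl(\langle\lambda_t,\widehat X_t\rangle-\widehat X_{t,e}\bigr)\le B\rho+5\gamma(2DK+\rho)\le(B+12)\rho. \tag{8}$$

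Next, (6) gives
$$\langle\lambda,X\rangle-\mathbb E_t\langle\lambda,\widehat X\rangle=\sum_j\frac{\gamma\,\bar\ell_j}{q_j+\gamma}\le4K\gamma,$$
and $\langle\lambda,\widehat X\rangle$ has conditional range at most $4$. By (F2) and $K\ge2$,
$$\sum_t\langle\lambda_t,X_t-\widehat X_t\rangle\le4\rho+4\sqrt{DL/2}\le6\rho. \tag{9}$$

Finally, fix $e$ and take $\zeta=\ell_{e,I}/(q_I+\gamma)$ and $\kappa=\gamma/B$. Then $\kappa\zeta\le1$ and
$$\mathbb E_t\zeta+\kappa\,\mathbb E_t\zeta^2\le\sum_j\ell_{e,j}\Bigl[\frac{q_j}{q_j+\gamma}+\frac{\gamma q_j}{(q_j+\gamma)^2}\Bigr]\le\sum_j\ell_{e,j}.$$
So (F1) gives
$$\sum_t(\widehat X_{t,e}-X_{t,e})\le B\rho. \tag{10}$$

We have used $M+2$ events, each failing with probability at most $e^{-L}$. Summing (7) and applying (8)–(10) gives the bound $(2B+19)\rho\le21B\rho$. ∎

#### A.1.2 Proof of Theorem 3

Since $sS_\sigma(\theta)-d\le1$, we may assume $\varepsilon_n<1$. This implies $K\gamma\le1/2$ in both parts, and $K\le D\le n$ in part (b).

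It suffices to consider $\theta\in\Theta$ in part (a), and $\theta$ among the at most $nK$ entries of the table in part (b). Any other threshold either rounds up to such a value without changing any tail, or exceeds all rewards, in which case the assertion is trivial. For each of these finitely many thresholds, (F2) gives, outside probability $e^{-L}$,
$$\sum_t\langle q_t,x_t(\theta)\rangle-nS(\theta)\le\sqrt{nL/2}. \tag{11}$$

*Part (a).* Add (11) to the bound of Lemma 2. The failure probability is at most $(M+2+|\Theta|)e^{-L}\le\delta$, where $M=|\Theta||\Pi||\mathcal L|$.

*Part (b).* Let $J_t(\theta)$ be the cell containing $\theta$ during the epoch of round $t$. Define
$$T(\theta)=\sum_{t=1}^n\bigl[\langle a_{t,J_t(\theta)},x_t(\theta)\rangle-d_{J_t(\theta)}\bigr].$$
There are at most $2n/D$ epochs. Applying Lemma 2 in each, conditionally on the past, gives
$$T(\theta)-\sum_t\langle q_t,x_t(\theta)\rangle\le42Bn\sqrt{KL/D}. \tag{12}$$

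It remains to compare $T(\theta)$ with the comparators. For each epoch and each $\sigma$, (F1) with $\kappa=\gamma$ gives
$$\sum_{t\text{ in the epoch}}\frac{\mathbf 1\{I_t=\sigma_t\}}{q_{t,I_t}}\le2D+L/\gamma\le\tfrac52D .$$
On these events, every epoch total of $\widehat z_t(i;\theta)$ lies in $[0,4BD]$. For fixed $\theta$, the distributions $\pi_\theta$ are exponential weights on these totals. Write $\pi_{t,\theta}$ for the one in force in round $t$. By (F3), for every $i$,
$$\sum_t\bigl[\langle\pi_{t,\theta},\widehat z_t(\cdot;\theta)\rangle-\widehat z_t(i;\theta)\bigr]\le\frac L{\eta'}+16\eta'B^2nD=8B\sqrt{nDL}. \tag{13}$$

Fix $\theta$ and $i=(\sigma,(s,d))$. Since $\mathbb E_t\widehat z_t(i;\theta)=1+d-s\mathbf 1\{y_{t,\sigma_t}\ge\theta\}$, the conditional means of the summands in (13) add up to $n(sS_\sigma(\theta)-d)-T(\theta)$. Each summand is a predictable term minus
$$\zeta_t=\frac{\mathbf 1\{Y_t<\theta\}\bigl(s\mathbf 1\{\sigma_t=I_t\}-a_{t,J_t(\theta)}(I_t)\bigr)}{q_{t,I_t}}.$$
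Here $\zeta_t\le B/\gamma$ and $\mathbb E_t\zeta_t^2\le2B^2/\gamma$. Apply (F1) with $\kappa=2\eta'\le\gamma/B$:
$$\sum_t(\zeta_t-\mathbb E_t\zeta_t)\le B\sqrt{nK}+2B\sqrt{nDL}\le3B\sqrt{nDL}.$$
Together with (13), this gives
$$n(sS_\sigma(\theta)-d)-T(\theta)\le11B\sqrt{nDL}. \tag{14}$$

Add (11), (12) and (14), and divide by $n$. Since $\sqrt{nK}\le D\le2\sqrt{nK}$, the total is at most
$$(1+42+11\sqrt2)\,B\sqrt L\,(K/n)^{1/4}\le\varepsilon_n .$$
The number of events used is at most
$$nK+n(n+2)+n|\Pi|+nK|\Pi||\mathcal L|\le8n^2K|\Pi||\mathcal L|,$$
so the failure probability is at most $\delta$. ∎

#### A.1.3 Proof of Proposition 1

The function $\Phi_t$ is a nonincreasing, left-continuous step function, so $\{\theta:\Phi_t(\theta)\le G\}=(U_t,\infty)$. The normalizer of $q_t$ is therefore at most $G$, and
$$q_{t,j}\ge W_{t,j}(\theta)/G\ge1/G\qquad\text{for all }\theta>U_t. \tag{15}$$

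Let $\theta^\star=\max_jQ_j(p)$. Fix an arm $j$ and $m$ rounds in which $y_{t,j}\ge\theta^\star$. In these rounds, put $\zeta_t=\mathbf 1\{I_t=j\}\log(1+\eta/q_{t,j})$. By (15),
$$\mathbb E_t\zeta_t\ge\eta-\eta^2G/2,\qquad \mathbb E_t\zeta_t^2\le\eta^2G .$$
Apply (F1) to $-\zeta_t$ with $\kappa=\varepsilon/(4\eta G)$. With probability at least $1-\delta$,
$$\log W_{n+1,j}(\theta^\star)\ge m\eta\Bigl(1-\frac{\eta G}2-\frac\varepsilon4-\frac{4G\log(1/\delta)}{\varepsilon m}\Bigr).$$
The assumption on $m$ gives $\eta G/2\le\varepsilon^2/8<\varepsilon/4$, and bounds the last fraction by $\varepsilon/2$. The right side thus exceeds $m\eta(1-\varepsilon)=\log G$. Hence $\Phi_{n+1}(\theta^\star)>G$.

The value $\Phi_t(\theta^\star)$ starts at $K$ and changes only in rounds with $Y_t\ge\theta^\star$. While it is at most $G$, each change equals $\eta W_{t,I_t}(\theta^\star)/q_{t,I_t}$, which is at most $\eta G$ by (15). Therefore
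$$nS(\theta^\star)\ge\frac{G-K}{\eta G}=\frac{(1-\varepsilon)m}{(1+1/\log K)\bigl(\log K+\log(1+\log K)\bigr)} .$$
Since $\log(1+x)\le x$, the denominator is at most $\log K+\log(1+\log K)+2$. ∎

### A.2 Proofs for the Optimal Levels

A guarantee that holds uniformly over fixed tables also holds for a random table drawn independently of the learner. We use such tables below. All impossibility arguments in this subsection allow full information.

#### A.2.1 Two Hard Instances

**Lemma 3.** *Let $k\ge2$ and $N$ be integers with $\varepsilon=N^{-1/2}<1-p$. Then both $V_{k,N}(p)$ and $V_{k^N,1}(p)$ are at most $\beta_k(p+\varepsilon)+\varepsilon$.*

*Proof.* Let $b=\beta_k(p+\varepsilon)$, $\xi=b^{1/(k-1)}$, and $u_i=\xi^{k-i}$ for $1\le i\le k$. Draw $\nu_1,\dots,\nu_N\in\{1,\dots,k\}$ independently, with $\mathbb P(\nu_h\ge i)=\xi^{i-1}$. Then
$$u_i\,\mathbb P(\nu_h\ge i)=b\quad\text{for all }i,\qquad \mathbb Eu_{\nu_h}=b\bigl[1+(k-1)(1-\xi)\bigr]=p+\varepsilon. \tag{16}$$
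Define
$$\theta_h=\sum_{l\le h}(k-\nu_l)k^{-l},\qquad \theta=\theta_N+k^{-N}.$$
For all $0\le h\le N$, we have $\theta_h<\theta\le\theta_h+k^{-h}$.

Divide $n\ge N$ rounds into $N$ phases of lengths $n_h\le2n/N$. In each round of phase $h$, arm $i$ independently succeeds with probability $u_i$. It pays $\theta_{h-1}+(k-i+1)k^{-h}$ on success and $0$ otherwise. The success value equals $\theta_h+(\nu_h-i+1)k^{-h}$. A reward in phase $h$ therefore reaches $\theta$ exactly when the arm succeeds and $i\le\nu_h$.

The rewards up to the end of phase $h$ do not involve $\nu_h$. Given all variables of earlier phases, the learner's choices in phase $h$ are thus independent of $\nu_h$. By (16), each of its pulls reaches $\theta$ with conditional probability $b$.

The comparator $\sigma$ that plays $\nu_h$ in phase $h$ belongs to $\Pi_N$. By (16), each of its pulls reaches $\theta$ with conditional probability $p+\varepsilon$.

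Apply (F2) to the phase totals with $L=1$, using $\sum_h(n_h/n)^2\le2/N$. With probability at least $1-2/e>0$,
$$S_\sigma(\theta)\ge p\qquad\text{and}\qquad S(\theta)\le b+\varepsilon .$$
On this event, $Q(\beta)<\theta\le Q_\sigma(p)$ for every $\beta>b+\varepsilon$. This proves the bound on $V_{k,N}(p)$.

For the second bound, index $k^N$ arms by $(i_1,\dots,i_N)\in\{1,\dots,k\}^N$, and let each copy arm $i_h$ during phase $h$. The calculation for the learner is unchanged, and $\sigma$ is now the fixed arm $(\nu_1,\dots,\nu_N)$. ∎

The second instance has the triangular shape used in online matching (Karp et al., 1990).

**Lemma 4.** *If $k$ is an integer with $3\le k\le\min\{K,1/p\}$, then every level $\beta$ attainable against fixed arms satisfies*
$$p/\beta\ge\log k-\log\log k-1 .$$

*Proof.* Let $c=\log k-\log\log k\in[1,\log k]$ and $\rho=pk/c\le1$. Take $n$ divisible by $k$ and form $k$ equal phases. Draw $\tau$ uniformly from $\{1,\dots,k\}$. In each round of a phase $h\le\tau$, each arm $j\in\{h,\dots,k\}$ independently pays $j$ with probability $\rho/(j-h+1)$. All other rewards are $0$.

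Given $\tau$, the tail of arm $\tau$ at threshold $\tau$ converges in probability to $(p/c)\sum_{i\le\tau}1/i$. This exceeds $p$ when $\tau\ge k/\log k$, an event of probability at least $1-1/\log k$. Attainability of $\beta$ therefore implies
$$\liminf_n\mathbb ES(\tau)\ge\beta(1-1/\log k).$$

Now consider a round $t$ in phase $h$. Given $\tau\ge h$, the learner's history is independent of $\tau$. Hence
$$\mathbb P(Y_t\ge\tau)=\sum_{j=h}^k\mathbb P(I_t=j\mid\tau\ge h)\cdot\frac{j-h+1}k\cdot\frac\rho{j-h+1}\le\frac pc .$$
It follows that $p/\beta\ge c(1-1/\log k)\ge c-1$. ∎

#### A.2.2 Proof of Theorem 1

*Attainability of $\beta_K$.* Let $\xi=\beta_K(p)^{1/(K-1)}$ and
$$\varphi(u)=\frac{(u-\xi^K)_+}{K(1-\xi)}.$$
By (3), $p-\xi^K=K\xi^{K-1}(1-\xi)$, so $\varphi(p)=\beta_K(p)$.

Given $0=u_0<u_1\le\dots\le u_K\le1$, put $v_i=\max\{u_i,\xi^K\}$. Then
$$\sum_{i=1}^K\frac{\varphi(u_i)-\varphi(u_{i-1})}{u_i}=\frac1{K(1-\xi)}\sum_{i=1}^K\Bigl(1-\frac{v_{i-1}}{v_i}\Bigr).$$
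The ratios $v_{i-1}/v_i$ have product $\xi^K/v_K\ge\xi^K$. By the arithmetic–geometric mean inequality, their sum is at least $K\xi$. Hence $C_K(\varphi)\le1$.

Apply Theorem 3(b) with $\Pi=\Pi_H$, $\delta=1/n$, the single line $s=1/(K(1-\xi))$, $d=s\xi^K$, and $B=\max\{1,s\}$. At $\theta=\max_\sigma Q_\sigma(p)$, some comparator has $S_\sigma(\theta)\ge p$, so $S(\theta)\ge\beta_K(p)-\varepsilon_n$. If $H=o(\sqrt n/\log n)$, then $L=o(\sqrt n)$ and $\varepsilon_n\to0$. Thus
$$V_{K,H}(p)\ge\beta_K(p). \tag{17}$$

*Part (a).* The first assertion is (17) with $H=1$. Duplicating arms shows that $V_{K,1}(p)$ is nonincreasing in $K$. By Lemma 3, its limit is at most $\beta_k(p+N^{-1/2})+N^{-1/2}$ for every $k$ and all large $N$. Let $N\to\infty$ and then $k\to\infty$.

*Part (b).* Proposition 1 gives
$$p/V_{K,1}(p)\le\log K+\log(1+\log K)+2 .$$
Next, let $x=\log(1/p)$ and $r=p/\beta_\infty(p)\ge1$. By (3), $r-\log r=1+x$. The number $r_0=x+\log(1+x)+2$ is at most $2(1+x)$, so
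$$r_0-\log r_0\ge x+2-\log2>1+x .$$
Since $r-\log r$ increases on $[1,\infty)$, we have $r\le r_0$. By part (a), $p/V_{K,1}(p)\le r_0$. The two bounds together give $p/V_{K,1}(p)\le\Gamma+\log(1+\Gamma)+2$.

If $\min\{K,1/p\}<3$, the required lower bound is negative. Otherwise, apply Lemma 4 with $k=\lfloor e^\Gamma\rfloor$. Since $\Gamma-1\le\log k\le\Gamma$, it gives $p/V_{K,1}(p)\ge\Gamma-\log(1+\Gamma)-2$.

*Part (c).* Since $H\to\infty$, the class $\Pi_H$ eventually contains $\Pi_N$ for each fixed $N$. Lemma 3 with $k=K$ and $N\to\infty$ gives $V_{K,H}(p)\le\beta_K(p)$, which matches (17). ∎

#### A.2.3 Proof of Theorem 2

*Sufficiency.* Let $C_K(\varphi)\le1$. The right tangent to $\varphi$ at any $u_0\in[0,1)$ has finite nonnegative slope and is at least $\varphi(u_0)$ on $[u_0,1]$. It is therefore admissible for large enough $B$. By uniform continuity, maxima of finitely many such tangents approximate $\varphi$ uniformly. Apply Theorem 3(b) with $\delta=1/n$, refining the set of tangents slowly enough that $\varepsilon_n\to0$.

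*Necessity.* Let $\varphi$ be attainable, and fix $0=u_0<u_1<\dots<u_k\le1$ with $k\le K$. In each round, arm $i\le k$ independently pays $\theta_i=k+1-i$ with probability $u_i$. All other rewards are $0$.

Let $w_i$ be the expected fraction of pulls of arm $i$. Then
$$g_i:=\mathbb ES(\theta_i)=\sum_{l\le i}w_lu_l .$$
Since $S_i(\theta_i)\to u_i$ in probability, attainability gives $g_i\ge\varphi(u_i)-o(1)$. With the conventions $g_0=0$ and $1/u_{k+1}=0$, summation by parts yields
$$1\ge\sum_{i=1}^k\frac{g_i-g_{i-1}}{u_i}=\sum_{i=1}^kg_i\Bigl(\frac1{u_i}-\frac1{u_{i+1}}\Bigr)\ge\sum_{i=1}^k\frac{\varphi(u_i)-\varphi(u_{i-1})}{u_i}-o(1).$$
Repeated points contribute nothing to the cost, so $C_K(\varphi)\le1$. ∎

### A.3 Proof for the Gaussian Comparison

*Proof of Proposition 2.* Choose $\varepsilon\in(0,p)$ with $3\varepsilon/(1-p)<\beta$, and set $r=2\varepsilon/(1-p)<1$.

Let arm 2 be standard normal, and let $\theta$ be the point that it exceeds with probability $p-\varepsilon$. Then $\theta>u_2^\star$. Let arm 1 be normal with mean in $(u_2^\star,\theta)$. Choose its variance so small that $u_1^\star>u_2^\star$ and it reaches $\theta$ with probability at most $\varepsilon$. Let $T_2(n)$ be the number of pulls of arm 2 on this instance.

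Form a random table that follows this instance for $\lfloor(1-r)n\rfloor$ rounds, after which both arms pay $\theta$. On this table, in probability,
$$S_2(\theta)\to(1-r)(p-\varepsilon)+r\ge p+\varepsilon .$$
A sequence of policies that attains $\beta$ must therefore have $\liminf_n\mathbb ES(\theta)\ge\beta$.

Before the change, the policy behaves exactly as it does on the Gaussian instance. Hence
$$\mathbb ES(\theta)\le\varepsilon+r+\frac1n+\frac{\mathbb ET_2(n)}n .$$
It follows that $\liminf_n\mathbb ET_2(n)/n\ge\beta-3\varepsilon/(1-p)>0$. Since $R_n^{\rm ACP}=(u_1^\star-u_2^\star)\,\mathbb ET_2(n)$, the proposition follows. ∎
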